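# The Number of Pivots Needed by Circuit-Based Algorithms for Linear Matroid Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract.

The standard deterministic algorithms for linear matroid intersection change bases by pivoting, and make their decisions from the zero pattern of the current matrices. On matroids with $m$ elements and rank $n$ they use $O(n\log n)$ pivots. We show that every deterministic algorithm of this kind needs $\Omega(n\log n)$ pivots, for any $m\ge 4n$, on matroids linear over the rationals. Randomized algorithms of this kind need $\Omega(n\sqrt{\log n\,\log(m/n)})$ pivots for $4n\le m\le n^2$, which is tight when $m=n^{1+\Omega(1)}$. For integer weights of magnitude at most $N$, we reduce the $O(n\log n\log(nN))$ pivots of Gabow and Xu to $O(n\log(nN))$. So for $m\ge4n$ and $N$ polynomial in $n$, the deterministic pivot count is $\Theta(n\log n)$ with or without weights.

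## 1. Introduction.

An augmenting path algorithm for matroid intersection reads the fundamental circuits of its current bases, and then executes *swaps* that exchange one base element for another. On a linear matroid a swap is a pivot, and the number of swaps enters directly into the running time.

Cunningham [Cu] showed that $O(n\log n)$ swaps solve the cardinality problem. This gives time $O(mn^2\log n)$ with naive matrix arithmetic. Gabow and Xu [GX, Lemma 2.4] obtained the same count for each scale of the weighted problem, giving time $O(mn^2\log n\log(nN))$. Their faster algorithms, and the recent improvements by Hamada [Ham], apply the swaps in batches using fast matrix multiplication. A solution has only $n$ elements, so one may hope that a better choice of swaps would remove these logarithms.

This paper determines how much can be removed. We consider *swap algorithms*, defined in Section 1.1. Such an algorithm holds one base of each matroid and learns about the matroids only through the fundamental circuits of these bases. It may execute any swaps it likes, and everything except swapping is free. The algorithms just mentioned are of this type, as is Frank's [F]. Our results are as follows. All the lower bounds use matroids that are linear over the rationals.

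- For $m\ge4n$, a deterministic swap algorithm needs $\Omega(n\log n)$ swaps to decide whether there is a common base (Theorem 2.1).
- For $4n\le m\le n^2$, a randomized swap algorithm needs $\Omega(n\sqrt{\log n\,\log(m/n)})$ swaps (Theorem 3.1).
- A maximum weight common base can be found with $O(n\log(nN))$ swaps. On linear matroids the time is $O(mn^2\log(nN))$ with naive arithmetic, a factor $\log n$ below [GX, Theorem 4.1] (Theorem 4.1).
- For $n$ a power of two and $m=n^2+n$, a deterministic swap algorithm needs $\frac12 n\log n$ swaps in one matroid, even if the other is a known partition matroid (Theorem 5.1). Cunningham's count per matroid is asymptotically within a factor $2\ln2<1.39$ of this.

The first two bounds still hold if the algorithm is told which minors of order at most $n^{0.99}$ vanish in its current matrices. They also carry over to testing a mixed matrix for nonsingularity by pivoting (Corollary 5.1). They do not apply to algorithms that use the numerical entries in other ways, such as Harvey's algebraic algorithm [Har09].

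We know of no earlier superlinear lower bound on swaps. The known lower bounds measure other resources. Harvey [Har08] and Blikstad, Mukhopadhyay, Nanongkai and Tu [BMNT] count oracle queries. The deterministic $\Omega(m\log m)$ bound of [BMNT] is the cost of deciding whether a single exchange graph has an augmenting path, and this is free in our model. Grove, Kao, Krishnan and Vitter [GKKV] force $\Omega(n\log n)$ changes in a bipartite matching when vertices arrive on-line. But a bipartite graph given in advance is completely revealed by its fundamental circuits, so it needs only $O(n)$ swaps.

The closest construction is that of Chakrabarty, Chen and Khanna [CCK], who build on [BS] to bound the number of parallel rounds. From them we take the use of two nested matroids defined by a hidden ordered partition, which is concealed by random sampling. What we add is a recursive partition in which each part can be discovered only by moving a base a long way from where it discovered the enclosing part.

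Two gaps remain. Our randomized bound does not match $O(n\log n)$ when $m=n^{1+o(1)}$. We also do not know whether the term $n\log N$ is needed when $N$ is superpolynomial.

Section 1.1 defines the model. Sections 2 and 3 prove the deterministic and randomized lower bounds. Section 4 gives the weighted algorithm. Section 5 treats problems in which one matroid is known, including mixed matrices.

Throughout, $\mathbf M_0$ and $\mathbf M_1$ are matroids of rank $n$ on the same set $E$ of $m$ elements. ([GX] uses two paired copies of $E$, which doubles both parameters.) A *matching* is a common independent set, and it is *perfect* if it has $n$ elements. The notation $(a..b]$ denotes the integers $t$ with $a<t\le b$, and $\log$ has base two. For a function $x$ on elements, $x(S)$ is the sum of its values on $S$. Time bounds count arithmetic operations. Basic matroid theory can be found in [S, W].

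### 1.1. Swap Algorithms.

The *view of radius $h$* from a set $B$ of $n$ elements is the list of all bases $B'$ with $|B'-B|\le h$. For a base $B$, the view of radius one is equivalent to the list of fundamental circuits. On a linear matroid it is the zero pattern of the standard representation with respect to $B$. The view of radius $h$ tells which minors of order at most $h$ vanish in that representation.

A *swap algorithm of radius $h$* is given $E$ and an initial base $B_i$ of each $\mathbf M_i$. It always sees the view of radius $h$ from $B_i$ in $\mathbf M_i$, and it has no other access to the matroids. A *swap* replaces one of the two bases $B_i$ by a base $B_i-e+f$ of $\mathbf M_i$. Memory and computation are unlimited, and the two bases need not be related. The radius is one unless stated otherwise. The artificial "singleton" elements of [GX] fit this model, since each can be replaced by the element it is parallel to.

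Suppose the algorithm knows that a set $I$ is independent in $\mathbf M_i$. Then it can move to a base containing $I$ in $|I-B_i|$ swaps. It exchanges each missing element of $I$ for an element of its fundamental circuit that is not in $I$.

The *$h$-gap problem* is to distinguish instances with a perfect matching from instances where every matching has at most $n-h$ elements. For $h=1$ this is the problem of deciding whether a perfect matching exists.

We recall Cunningham's bound [Cu, Section 2]. If a perfect matching exists, a matching of size $n-\sigma$ has a shortest augmenting path with at most $n/\sigma$ new elements. So a perfect matching is found with at most
$$\sum_{\sigma=1}^n n/\sigma\le n(1+\ln n)$$
swaps in each matroid. For the $h$-gap problem we can stop as soon as $\sigma<h$ or no such short path exists. For $h\le n/2$ this uses $O(n\log(n/h))$ swaps.

## 2. Deterministic Lower Bound.

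This section describes a family of instances and an adversary, both of which are used again in Section 3. It then specializes them to deterministic algorithms.

In both sections $c>0$ is a sufficiently small constant and $n$ is sufficiently large. We assume $m\ge4n$, and that $h$ is an integer with $n^{2/3}\le h\le cn$. Smaller values of $h$ are handled in the proofs of the theorems. Put $\lambda=\sqrt n\log n$, and note that $6\lambda\log n\le h$.

A *plan* is an ordered tree of depth at most $\log n$ in which each internal node $v$ has four children $v_1,\dots,v_4$. Each node has an integral *size* $|v|$ and a real *quota* $q(v)$, with $h\le q(v)\le|v|$. The size and quota of an internal node are the sums of those of its children. No child has more than $2/5$ of the size of its parent. The root $C$ has $|C|\le m-2n$ and $q(C)\le n$.

Fix a partition of $E$ into sets $A,C,Z$, where $C$ has the size of the root and $|Z|=n$. Then $|A|\ge n$. A *layout* assigns to each node a subset of $C$ of the prescribed size, called a *cell*, so that the children of each cell partition it. We use the same symbol for a node and its cell.

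The *blocks* are $A$, then the leaves from left to right, then $Z$. Put $q(A)=n-q(C)$ and $q(Z)=0$, and extend $q$ additively to unions of blocks. A *cut* is the union of an initial run of blocks, other than $\emptyset$ and $E$. For a cut $P$ let $g(P)=\lfloor q(P)\rfloor$. A set $I$ of at most $n$ elements is independent
$$\begin{aligned}
&\text{in }\mathbf M_0\text{ if }\ |I\cap P|\le g(P)&&\text{for every cut }P,\\
&\text{in }\mathbf M_1\text{ if }\ |I-P|\le n-g(P)&&\text{for every cut }P.
\end{aligned}\tag1$$

Each of these matroids is given by upper bounds on a chain of sets ending with $E$. Such a matroid is transversal: join each element to slots $1,\dots,t$, where $t$ is the smallest bound on a set containing it, and apply Hall's theorem. Hence it is linear over the rationals [W].

The initial bases are $B_0=Z$ and a fixed set $B_1$ of $n$ elements of $A$. Consecutive values of $g$ differ by at most the size of the block between them. So some set of $n$ elements meets every cut $P$ in exactly $g(P)$ elements, and it is a perfect matching. We call (1) the *perfect instance*.

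A cut is *inside* a cell $v$ if it contains some but not all of $v$. For a cut $P$ inside $C$, the instance *deficient at $P$* lowers the bound $g(P)$ to $g(P)-h$ in $\mathbf M_0$ only. It has the same initial bases. Each of its matchings has at most $(g(P)-h)+(n-g(P))=n-h$ elements.

We first give a condition under which the cuts inside a cell cannot be seen. For a set $B$ and a union of blocks $X$, define
$$D_B(X)=|B\cap X|-q(X).$$
A *piece* of a cell is the union of a nonempty initial or final run of its leaves. The set $B$ *shields* $v$ if either $D_B(X)\ge3h$ for all pieces $X$ of $v$, or $D_B(X)\le-3h$ for all of them.

A *frontier* $\mathcal F$ is a set of cells that partitions $C$. A cut is *exposed* if it is inside no cell of $\mathcal F$. Let $\mathbf M_i^{\mathcal F}$ be defined by (1) using only the exposed cuts.

**Lemma 2.1.** Let $B$ be a base of $\mathbf M_i^{\mathcal F}$ that shields every internal cell of $\mathcal F$. Then the view of radius $h$ from $B$ is the same in $\mathbf M_i^{\mathcal F}$ as in $\mathbf M_i$. This holds for the perfect instance and for every instance deficient at an unexposed cut.

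**Proof.** Let $B'$ be a base of $\mathbf M_i^{\mathcal F}$ with $|B'-B|\le h$, and let $P$ be a cut inside $v\in\mathcal F$. We must show that $B'$ satisfies the constraint for $P$. The cuts $P^-=P-v$ and $P^+=P\cup v$ are exposed, and
$$D_B(P)=D_B(P^-)+D_B(P\cap v)=D_B(P^+)-D_B(v-P).$$
Both $P\cap v$ and $v-P$ are pieces of $v$. So $D_B(P)$ is at least $3h$ below one of the two values $D_B(P^\pm)$, and at least $3h$ above the other.

If $i=0$ then $D_B(P^\pm)\le0$. Hence $|B'\cap P|\le q(P)-2h\le g(P)-h$. If $i=1$ then $D_B(P^\pm)>-1$. Hence $|B'\cap P|\ge q(P)+2h-1\ge g(P)$. ∎

The adversary builds the layout while the algorithm runs. Each internal node $v$ has an interval of real numbers $W(v)$, its *window*. The adversary keeps a frontier $\mathcal F$, initially $\{C\}$. It executes the following steps at the start and after each swap.

*Open Step.* While some internal cell $v\in\mathcal F$ has $|B_0\cap v|\in W(v)$ or $|B_1\cap v|\in W(v)$, *open* $v$: partition it into its children, and replace it by them in $\mathcal F$.

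*Answer Step.* For $i=0,1$, report the view of radius $h$ from $B_i$ in $\mathbf M_i^{\mathcal F}$. ∎

We consider algorithms that make at most $T\le n^2$ swaps on every instance. The game ends when the algorithm halts. It also ends if the algorithm receives answers that fit no instance. The adversary then completes the layout by partitioning the remaining internal cells from the top down. These cells do not count as opened. The plan, the windows and the partitioning rule are specified later.

**Lemma 2.2.** Suppose that, in the completed layout, both current bases shield every internal cell of the current frontier at each Answer Step. Then the game is an execution of the algorithm on the perfect instance. It is also an execution on every instance deficient at a cut that was never exposed.

**Proof.** Fix one of these instances. The initial bases are bases of its matroids. If the current $B_i$ is a base of $\mathbf M_i$ then it is a base of $\mathbf M_i^{\mathcal F}$, so the answer is correct by Lemma 2.1. The next swap therefore gives a base of $\mathbf M_i$ again. The lemma follows by induction. ∎

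For an opened cell $u$, consider the moment it joined $\mathcal F$. Let $d(u)$ be the smaller of the distances from $|B_0\cap u|$ and $|B_1\cap u|$ to $W(u)$ at that moment.

**Lemma 2.3.** The number of swaps is at least $\frac12\sum d(u)$, summed over the opened cells.

**Proof.** Before $u$ is opened, one of the numbers $|B_i\cap u|$ must change by at least $d(u)$. So at least $d(u)$ swaps involve an element of $u$ while $u\in\mathcal F$. A swap involves two elements, and the cells of a frontier are disjoint. ∎

When $v$ is partitioned, call a child $u$ *even* if every base $B$ held by the algorithm so far satisfies
$$\Bigl||B\cap u|-|B\cap v|\tfrac{|u|}{|v|}\Bigr|\le\lambda.$$
Suppose $B$ was held before $v$ was partitioned. Let $u$ be a descendant of $v$ such that every cell after $v$ on the path to $u$ is even. Each step down the path multiplies the earlier error by at most $2/5$, so
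$$\Bigl||B\cap u|-|B\cap v|\tfrac{|u|}{|v|}\Bigr|\le\lambda\bigl(1+\tfrac25+(\tfrac25)^2+\cdots\bigr)\le2\lambda.\tag2$$

**Lemma 2.4.** If $u$ is a uniformly random subset of $v$ of the prescribed size, then $u$ is even with probability at least $1-n^{-2}$.

**Proof.** For each $B$, the number $|B\cap u|$ is hypergeometric with $|B\cap v|\le n$ draws. By Hoeffding's inequality [Ho] it is more than $\lambda$ from its mean with probability at most $2e^{-2\lambda^2/n}=2e^{-2\log^2n}$. There are at most $n^2+2$ bases to consider. ∎

Now we specify the adversary for deterministic algorithms. Let $J$ be the largest integer with $12h\cdot20^J\le n$. The plan is the complete tree of depth $J$. Its root size is the largest multiple of $20^J$ that is at most $2n$, so $|C|\ge n$. The other parameters are
$$(|v_1|,|v_2|,|v_3|,|v_4|)=\tfrac{|v|}{20}(8,1,3,8),\qquad q(v)=\tfrac{|v|}2,\qquad W(v)=\bigl[\tfrac{|v|}6,\tfrac{5|v|}6\bigr].$$
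Every leaf has size at least $12h$, and every internal cell has size at least $240h$.

*Partition Step.* To partition $v$, choose disjoint even sets $v_1$ and $v_4$. They exist by Lemma 2.4. The remaining $|v|/5$ elements fall into four classes according to membership in the current bases $B_0$ and $B_1$. Choose $v_2$ within a largest class, and let $v_3$ be the rest. ∎

The two large children hide $v$ from all earlier bases, as the next lemma shows. The child $v_2$ is expensive to open, since each current base contains either all of it or none of it.

**Lemma 2.5.** This adversary satisfies the hypothesis of Lemma 2.2.

**Proof.** At an Answer Step, let $B$ be a current base and $v\in\mathcal F$ an internal cell. Then $|D_B(v)|>|v|/3$. Assume $D_B(v)>0$; for the other case reverse all signs.

Call a cell *outer* if it is reached from $v$ by zero or more steps to first or fourth children. By (2), an outer cell $u$ has
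$$D_B(u)\ge|u|/3-h.$$
We show by induction on height that every initial piece $X$ of an outer cell $u$ has $D_B(X)\ge3h$. Final pieces are treated in the same way.

If $u$ is a leaf then $X=u$ and $D_B(u)\ge 4h-h$. If $u$ is internal and $X\subseteq u_1$, apply induction. Otherwise $X$ consists of $u_1$, a subset $Y$ of $u_2\cup u_3$, and possibly an initial piece of $u_4$. That piece has positive $D_B$ by induction. Also $D_B(Y)\ge-|Y|/2\ge-|u|/10$. Therefore
$$D_B(X)\ge\frac{2|u|}{15}-h-\frac{|u|}{10}=\frac{|u|}{30}-h\ge3h.\qquad∎$$

**Theorem 2.1.** Let $n$ be sufficiently large, $m\ge4n$ and $1\le h\le cn$. A deterministic swap algorithm of radius $h$ for the $h$-gap problem makes $\Omega(n\log(n/h))$ swaps on some pair of matroids that are linear over the rationals. In particular, the deterministic number of swaps needed to decide whether a perfect matching exists is $\Theta(n\log n)$.

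**Proof.** First let $h\ge n^{2/3}$. We may assume the algorithm makes at most $n^2$ swaps. Suppose it halts with an internal cell in $\mathcal F$. Then some cut is unexposed. By Lemmas 2.2 and 2.5 the algorithm gives the same output on a perfect instance and a deficient one, so it is incorrect. Hence every internal cell is opened.

Let $v$ have depth at most $J-2$, so that $v_2$ is internal. When $v_2$ joins $\mathcal F$, each number $|B_i\cap v_2|$ is $0$ or $|v_2|$. Thus $d(v_2)=|v_2|/6=|v|/120$. The cells of each depth partition $C$. By Lemma 2.3 the number of swaps is at least
$$(J-1)n/240=\Omega(n\log(n/h)).$$

If $h<n^{2/3}$, replace $h$ by $\lceil n^{2/3}\rceil$. This only makes the algorithm's task easier, and the bound becomes $\Omega(n\log n)$. The upper bound is in Section 1.1. ∎

## 3. Randomized Lower Bound.

The Partition Step of Section 2 looks at the current bases, which cannot be done against a randomized algorithm. This section partitions each cell uniformly at random and tilts the quotas instead. The two middle children get different quotas for the same size, so that one of them is far from both bases. The tilt cannot be too large, because a quota may never exceed the size of its cell. This is the source of the square root in the bound.

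Let $J$ be the largest integer with $10^4h\cdot40^J\le n$. Since $c$ is small, $J$ exceeds any desired constant. Put
$$\delta=\min\Bigl\{\tfrac12,\sqrt{\ln(m/n)/J}\Bigr\},$$
and note that $\delta\ge2^{-J}$. The root size is the largest multiple of $10^J$ that is at most $m/2$, so $m/4\le|C|\le m-2n$. Put $q(C)=n/50$, and
$$\begin{aligned}
(|v_1|,\dots,|v_4|)&=\tfrac{|v|}{10}(4,\,1,\,1,\,4),\\
(q(v_1),\dots,q(v_4))&=\tfrac{q(v)}{10}(4,\,1+\delta,\,1-\delta,\,4),\\
W(v)&=\bigl[(1-\tfrac\delta3)q(v),\ (1+\tfrac\delta3)q(v)\bigr].
\end{aligned}$$
The *density* of $v$ is $\rho(v)=q(v)/|v|$. A node is a leaf if it has depth $J$ or density greater than $1/2$. So all densities are at most $3/4$. The root has density at most $1/50$ and is internal. A child has at least $1/20$ of the quota of its parent, so every node satisfies
$$\delta q(v)\ge\frac n{50\cdot40^J}\ge200h.\tag3$$
Thus we have a valid plan, and it has fewer than $n$ nodes.

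The adversary partitions every cell uniformly at random, using an independent source of randomness for each node. The resulting layout does not depend on the order in which cells are partitioned. Hence it is independent of the algorithm's coins. Call the game *good* if every cell other than $C$ is even. By Lemma 2.4 the game is good with probability at least $1-1/n$.

**Lemma 3.1.** Every piece $X$ of a cell $v$ satisfies $\bigl|q(X)-\rho(v)|X|\bigr|\le\frac5{16}\delta\rho(v)|X|$.

**Proof.** We treat initial pieces; final pieces are treated in the same way. We first show by induction on height that
$$\bigl|q(X)-\rho(v)|X|\bigr|\le\delta q(v)/8.\tag4$$
For a leaf the left side is zero. Otherwise $X$ consists of the children before some $v_k$ and an initial piece $Y$ of $v_k$. Then
$$q(X)-\rho(v)|X|=\bigl(q(Y)-\rho(v_k)|Y|\bigr)+\delta\rho(v)\bigl(|X\cap v_2|-|X\cap v_3|\bigr).$$
The first term has magnitude at most $\delta q(v_k)/8$. For $k=1,4$ the second term is zero. For $k=2,3$ it has magnitude at most $\delta q(v)/10$, and $q(v_k)\le q(v)/5$. Since $1/40+1/10=1/8$, this proves (4).

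If $X\supseteq v_1$ then $\rho(v)|X|\ge2q(v)/5$, and (4) gives the lemma. Otherwise $X$ is a piece of $v_1$, which has the same density as $v$, and we apply induction. ∎

**Lemma 3.2.** A good game satisfies the hypothesis of Lemma 2.2.

**Proof.** At an Answer Step, let $B$ be a current base and $v\in\mathcal F$ an internal cell. Then $|D_B(v)|>\delta q(v)/3$. A piece $X$ of $v$ is a disjoint union of at most $3J$ cells. Applying (2) to each gives
$$D_B(X)=D_B(v)\tfrac{|X|}{|v|}+\bigl(\rho(v)|X|-q(X)\bigr)+\theta,\qquad|\theta|\le6J\lambda\le h.$$
The first term has magnitude greater than $\delta\rho(v)|X|/3$. By Lemma 3.1, the sum of the first two terms has the sign of $D_B(v)$ and magnitude at least $\delta\rho(v)|X|/48$.

The piece $X$ contains the first or the last leaf of $v$, and these leaves have density $\rho(v)$. So (3) gives $\delta\rho(v)|X|\ge200h$. Hence $D_B(X)$ has the sign of $D_B(v)$ and magnitude at least $200h/48-h\ge3h$. ∎

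When a cell $v$ is opened, one base meets it in a number of elements that lies in $W(v)$. If the other base meets $v$ in at most $q(v)$ elements, call $v_2$ a *trap*. Otherwise call $v_3$ a trap. If an internal cell $v$ is never opened, call $v_3$ a trap. Thus each internal cell has exactly one trap among its children.

**Lemma 3.3.** In a good game with at most $T$ swaps, the opened traps have total quota at most $40T/\delta$.

**Proof.** Let $u$ be an opened trap with parent $v$, and consider the moment $v$ is opened.

Suppose $u=v_2$. Both bases meet $v$ in at most $(1+\delta/3)q(v)$ elements. So both meet $u$ in at most $(1+\delta/3)q(v)/10+\lambda$ elements. The window $W(u)$ begins at $(1+\delta)(1-\delta/3)q(v)/10$, which is at least $(1+\delta/2)q(v)/10$.

Suppose $u=v_3$. Then both bases meet $u$ in at least $(1-\delta/3)q(v)/10-\lambda$ elements. The window $W(u)$ ends at $(1-\delta)(1+\delta/3)q(v)/10$, which is at most $(1-\delta/2)q(v)/10$.

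In both cases (3) gives
$$d(u)\ge\delta q(v)/60-\lambda\ge\delta q(v)/100\ge\delta q(u)/20.$$
Now apply Lemma 2.3. ∎

Choose a leaf $\ell$ of the plan with probability $q(\ell)/q(C)$, independently of the game.

**Lemma 3.4.** Fix any outcome of the game. With probability at least $0.9$, at least $J/40$ proper ancestors of $\ell$ are traps.

**Proof.** Generate $\ell$ by descending from the root, moving from $v$ to $v_k$ with probability $q(v_k)/q(v)$. One step multiplies the density by a factor with expectation
$$\bigl(8+(1+\delta)^2+(1-\delta)^2\bigr)/10=1+\delta^2/5.$$
So the expected density of $\ell$ is at most
$$\rho(C)e^{\delta^2J/5}\le\frac{2n}{25m}\Bigl(\frac mn\Bigr)^{1/5}<0.03.$$
By Markov's inequality, the descent stops before depth $J$ with probability at most $0.06$.

Each step enters a trap with conditional probability at least $1/20$; call this a success. If the descent stops early, continue with dummy steps that succeed with probability $1/20$. The number of successes in the first $J-1$ steps stochastically dominates a binomial variable with parameters $J-1$ and $1/20$. Since $J$ is large, it is below $J/40$ with probability at most $0.04$. The lemma follows. ∎

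**Theorem 3.1.** Let $n$ be sufficiently large, $m\ge4n$, $1\le h\le cn$ and $L=\log(n/h)$. Consider a randomized swap algorithm of radius $h$ that solves the $h$-gap problem with error probability at most $1/3$ on matroids linear over the rationals. Its worst-case number of swaps is
$$\Omega\Bigl(n\min\bigl\{L,\sqrt{L\log(m/n)}\bigr\}\Bigr).$$
In particular, deciding whether a perfect matching exists takes $\Omega(n\sqrt{\log n})$ swaps. It takes $\Theta(n\log n)$ swaps if $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.

**Proof.** As in Theorem 2.1 we may assume $h\ge n^{2/3}$. Suppose the algorithm makes at most $T=\delta Jn/10^6$ swaps.

Consider two random inputs, both independent of the algorithm's coins. The first is the perfect instance of the random layout. The second is deficient at the cut that ends with the first child of the parent of $\ell$. If the game is good and the parent of $\ell$ is not opened, this cut is never exposed. Then Lemmas 2.2 and 3.2 show that the algorithm gives the same output on both inputs.

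Fix a good game. By Lemma 3.3, the expected number of opened traps containing $\ell$ is at most $40T/(\delta q(C))=J/500$. So there are at least $J/40$ of them with probability at most $0.08$. If the parent of $\ell$ is opened then so are all proper ancestors of $\ell$. By Lemma 3.4 this has probability at most $0.1+0.08$.

Thus the two outputs differ with probability at most $0.18+1/n$. But a correct algorithm is right on both inputs with probability at least $1/3$. This contradiction shows that more than $\delta Jn/10^6$ swaps are needed. Since $J=\Theta(L)$, the definition of $\delta$ gives the stated bound. ∎

## 4. Weighted Intersection Algorithm.

This section shows that the factor $\log n$ need be paid only once, rather than in every scale. The problem is to find a perfect matching of maximum weight, where the weights are integers of magnitude at most $N$, $N\ge1$.

We use Frank's weight splitting [F], and the scaling scheme and 1-optimality of [GaT, GX]. The difference from [GX] is that the perfect matching is kept from one scale to the next and repaired along cycles, as in cost scaling for network flow [R, BJ].

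The algorithm first finds a perfect matching $B$ as in Section 1.1, or reports that none exists. It adds $N$ to every weight and multiplies the results by $n+1$. This gives nonnegative integers of $O(\log(nN))$ bits. These bits are introduced one per scale, most significant first. Let $w$ denote the current weights.

The algorithm keeps integral functions $x_0,x_1$ on $E$, with sum $x$, such that
$$B\text{ is a base of maximum }x_i\text{-weight in }\mathbf M_i,\quad i=0,1;\tag{5a}$$
$$x(f)\ge w(f)-1\quad\text{for }f\notin B;\tag{5b}$$
$$x(e)\ge w(e)\quad\text{for }e\in B.\tag{5c}$$
Initially $w$, $x_0$ and $x_1$ are zero. The *surplus* is $s=x(B)-w(B)$. Any perfect matching $B^*$ satisfies
$$w(B^*)\le x(B^*)+n\le x(B)+n=w(B)+s+n.\tag6$$

An element $f\notin B$ is *eligible* if $x(f)=w(f)-1$. Define a directed graph $H$ on $E$. For $e\in B$ and $f\notin B$ it has

- an arc from $e$ to $f$ if $B-e+f$ is a base of $\mathbf M_0$ and $x_0(e)=x_0(f)$;
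- an arc from $f$ to $e$ if $f$ is eligible, $B-e+f$ is a base of $\mathbf M_1$ and $x_1(e)=x_1(f)$.

A scale begins by setting $w\leftarrow2w+(\text{next bit})$ and $x_i\leftarrow2x_i+1$ on every element. Then, while $s>0$, it chooses $e_1\in B$ with $x(e_1)>w(e_1)$ and executes one of the following steps.

*Cycle Step.* If $H$ has a cycle through $e_1$, take a shortest one, $e_1f_1e_2f_2\cdots e_kf_k$. Replace $e_1,\dots,e_k$ by $f_1,\dots,f_k$ in $B$. Increase each $x_1(f_j)$ by one.

*Dual Step.* Otherwise let $R$ be the set of elements reachable from $e_1$ in $H$, including $e_1$. Form $R'$ from $R$ by deleting $e_1$ and the ineligible elements outside $B$. Decrease $x_0$ by one on $R$, and increase $x_1$ by one on $R'$. ∎

**Lemma 4.1.** Each step preserves (5) and decreases $s$ by at least one. A Cycle Step increases $w(B)$ by at least $k$.

**Proof.** Consider a Cycle Step. We use two standard facts [F, S]. First, the bases of maximum $x_i$-weight are the bases of a matroid. Second, let $B$ be a base of a matroid and $B'$ a set of the same size. If the bipartite graph of single exchanges between $B-B'$ and $B'-B$ has exactly one perfect matching, then $B'$ is a base.

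Write $e_{k+1}=e_1$. Since the cycle is shortest, for $j<j'$ there is no arc from $e_j$ to $f_{j'}$ and none from $f_j$ to $e_{j'+1}$. Every $f_j$ is eligible. So in each of the two matroids of maximum bases, the relevant exchange graph is triangular and has a unique perfect matching. Hence the new $B$ satisfies (5a), and raising $x_1$ on elements of $B$ preserves this.

The entering elements now have $x=w$, and the leaving elements have $x\ge w$. So (5b) and (5c) hold, and $s$ loses at least the contribution of $e_1$. Finally, before $x_1$ is raised,
$$\sum_jw(f_j)=k+\sum_jx(f_j)=k+\sum_jx(e_j)\ge k+\sum_jw(e_j).$$

Consider a Dual Step. Condition (5a) says that $x_i(f)\le x_i(e)$ whenever $B-e+f$ is a base of $\mathbf M_i$. By integrality, such an inequality can be destroyed only if it was tight. For $i=0$ this requires $e\in R$ and $f\notin R$, which the arc from $e$ to $f$ rules out. For $i=1$ it requires $f\in R'$ and $e\notin R'$. Then there is an arc from $f$ to $e$, so $e\in R$ and hence $e=e_1$. This gives a cycle through $e_1$, a contradiction.

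The sum $x$ decreases by one on $R-R'$ and is unchanged elsewhere. The elements of $R-R'$ satisfied (5b) or (5c) strictly. So both conditions are preserved, and $s$ decreases by one. ∎

**Theorem 4.1.** A deterministic swap algorithm finds a perfect matching of maximum weight, or reports that none exists, with $O(n\log(nN))$ swaps. On linear matroids it runs in time $O(mn^2\log(nN))$ with naive matrix arithmetic.

**Proof.** Before each scale, (5) holds with $s=0$. Doubling preserves (5) and makes $x(e)-w(e)\in\{1,2\}$ on $B$, so $s\le2n$. By Lemma 4.1 the scale ends with $s=0$ after at most $2n$ steps. In the last scale all weights are multiples of $n+1$, so (6) shows that the final $B$ is optimal.

By (6), $w(B)$ increases by at most $3n$ after the doubling in any scale. So the values $k$ of its Cycle Steps sum to at most $3n$. Each Cycle Step takes $k$ swaps in each matroid. Adding the $O(n\log n)$ swaps for the initial matching gives the first bound.

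For linear matroids, maintain the two standard representations with respect to $B$. A pivot takes time $O(mn)$, and so does building and searching $H$. Thus a scale takes time $O(mn^2)$. The initial matching takes time $O(mn^2\log n)$ [Cu]. ∎

By Theorem 2.1, this number of swaps is optimal up to a constant factor for deterministic swap algorithms when $m\ge4n$ and $N$ is polynomial in $n$.

## 5. Problems with One Known Matroid and Applications.

In many applications one matroid is combinatorial and fully known, and only the other requires pivoting. This section gives lower bounds for that situation.

We start with a bound that has a good constant. Let $n=2^k$. Let $\mathbf M_1$ be a partition matroid with $n$ classes, called *colors*, of $n$ elements each. An independent set has at most one element of each color. There is also a set $Z$ of $n$ elements that are loops of $\mathbf M_1$.

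Each element has a *level* in $(0..n]$. A set is independent in $\mathbf M_0$ if, for every $t$, it has at most $t$ elements of level at most $t$. As in Section 2, this matroid is linear over the rationals. The elements of $Z$ have level $n$ and form the initial base $B_0$. An element of a color is *touched* when it first enters $B_0$.

The adversary keeps a partition of $(0..n]$ into intervals, initially a single one. An interval of length $s$ owns $s$ colors. Each untouched element will eventually get a level in the interval that owns its color.

*Touch Step.* Suppose an element is touched whose color is owned by $(a..a+s]$. If $s=1$ its level is forced. Otherwise give it level $a+s/2$. If it is the $(s/2)$-th element touched for this interval, split the interval into two halves. Divide the colors equally between the halves, giving the colors of these $s/2$ elements to the upper half. ∎

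If $t$ is the upper end of an interval, the set of elements of level at most $t$ is already determined. The adversary reports the view of radius one using only the constraints for these values of $t$.

**Theorem 5.1.** Let $n$ be a power of two and $m=n^2+n$. Consider a deterministic swap algorithm that is given the partition matroid $\mathbf M_1$ in full and decides whether a perfect matching exists. For some $\mathbf M_0$ that is linear over the rationals, it brings at least $\frac12n\log n$ distinct elements into its base of $\mathbf M_0$.

**Proof.** We first show, by induction on the number of swaps, that the answers are correct for every permitted choice of the remaining levels. Let $(a..a+s]$ be an interval and $a<t<a+s$. The current base has at most $a$ elements of level at most $a$. Its elements with level in $(a..t]$ were all touched for this interval. There are fewer than $s/2$ of them, and there are none if $t<a+s/2$. So the base has fewer than $t$ elements of level at most $t$. A single exchange therefore cannot violate the constraint for $t$.

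Suppose the algorithm halts while some interval $(a..a+s]$ has $s\ge2$. We give two completions with different answers.

At most $n/2+n/4+\cdots+1<n$ elements of any color are touched while its interval has length at least two. So each color has an element that has, or can be given, any desired level in its interval. Giving distinct levels to the colors of each interval produces a perfect matching.

Alternatively, give level $a+1$ to all untouched elements of the colors owned by $(a..a+s]$. A color goes to the upper half of any interval for which it was touched. So the $a+s$ colors owned by intervals within $(0..a+s]$ have all their elements at level at most $a+s/2$. These elements have rank less than $a+s$, and there is no perfect matching.

Hence a correct algorithm continues until every interval has length one. For each of the $k$ lengths $s\ge2$, it causes $n/s$ intervals to be split, touching $s/2$ elements for each. The total is $kn/2$. ∎

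We conclude with the mixed matrices of [MIN], one of the applications in [GX]. In a *layered mixed matrix*, some rows contain numbers, and the nonzero entries of the other rows are distinct variables. Consider algorithms that are given the variable rows in full. They access the numerical rows, which are given in standard form, only by pivoting and inspecting the zero pattern.

**Corollary 5.1.** Let $r$ be a multiple of $8$. An algorithm of this kind that decides whether an $r\times r$ layered mixed matrix over the rationals is nonsingular needs $\Omega(r\log r)$ pivots if it is deterministic. It needs $\Omega(r\sqrt{\log r})$ pivots if it is randomized with error probability at most $1/3$.

**Proof.** Take an instance from Section 2 or 3 with $n=r/8$ and $m=4n$. Index the columns by two copies of $E$. Let $m$ numerical rows represent the direct sum of $\mathbf M_0$ on the first copy and the dual of $\mathbf M_1$ on the second. For each $e\in E$, add a row with variables in the two columns for $e$.

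A base of the direct sum consists of a base $B_0$ of $\mathbf M_0$ and the complement of a base $B_1$ of $\mathbf M_1$. Apply Laplace expansion along the variable rows. Different choices of columns give different monomials. So the matrix is nonsingular exactly when some base contains one copy of each element, that is, when $B_0=B_1$ is possible.

A pivot on the numerical rows is a swap in $B_0$ or $B_1$. The zero pattern is determined by the views of radius one from these bases. Theorems 2.1 and 3.1 with $h=1$ now give the bounds. ∎
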